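# Tight FPT-Approximability of Stable Matching with Ties and Capacities under the Small Set Expansion Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Roy, and Simola gave an FPT-approximation scheme for finding a largest stable marriage, parameterized by the number $\tau$ of agents whose preferences contain ties. We determine how far this result extends to agents with capacities, for two problems: (1) Max-HRT, where hospitals have capacities and residents do not; (2) Max-CSMTI, where both sides have capacities, given in unary, and a pair may be matched several times.

Unless P = NP, the scheme does not extend: Max-HRT is NP-hard to approximate to factor $\frac{17}{18}+\varepsilon$ already for $\tau=1$. Assuming the Small Set Expansion Hypothesis (SSEH), we prove NP-hardness of factor $\frac45+\varepsilon$ for Max-HRT with $\tau=1$, and of factor $\frac34+\varepsilon$ for Max-CSMTI with $\tau=2$. We match both bounds with FPT-algorithms of factors $\frac45-\varepsilon$ and $\frac34-\varepsilon$. Thus, under SSEH and P ≠ NP, the FPT-approximation threshold is $1$, $\frac45$, or $\frac34$ according to whether zero, one, or two sides have capacities.

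## 1 Introduction

Centralized markets for residencies, school seats, and university places compute stable matchings, in which no two participants would both gain by pairing up. Such a matching always exists [10], and under strict preferences all stable matchings have the same size. If the lists are incomplete and contain ties, the sizes may differ. In the one-to-one setting, finding a largest stable matching is the NP-hard problem Max-SMTI [17].

Chen, Roy, and Simola [4] showed that Max-SMTI can be approximated arbitrarily well in FPT time with respect to the number $\tau$ of agents with ties. Their scheme rests on the fact that the sizes of two stable matchings differ by at most $\tau$.

In the markets above, however, the agents with ties are often institutions with many seats. This is the setting of Hospitals/Residents with Ties (Max-HRT). Results usually pass from Max-SMTI to Max-HRT by cloning each hospital once per seat. But cloning turns one hospital with ties and $q$ seats into $q$ agents with ties, so it does not preserve $\tau$. We ask what can be achieved when few agents have ties but their capacities are unrestricted.

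### 1.1 Our Contributions

Besides Max-HRT, we consider Max-CSMTI, in which both sides have capacities and a pair may be matched several times. This is an integral stable allocation problem [2] with ties.

We show that a single indifferent hospital rules out an approximation scheme unless P = NP. Under SSEH, it makes every factor above $\frac45$ NP-hard (Theorem 1). Under the same hypothesis, one indifferent agent on each side makes every factor above $\frac34$ NP-hard (Theorem 2). We then give an FPT-algorithm that approaches both factors, for ties of any length and in any position (Theorem 3).

Assuming SSEH and P ≠ NP, the suprema of the achievable constant factors are therefore as follows. Bold entries are new.

| Problem | Polynomial time | FPT time in $\tau$ | FPT bound attained at |
|---|---|---|---|
| Max-SMTI | 2/3 [8, 20] | 1 [4] | |
| Max-HRT | 2/3 | **4/5** | $\tau=1$ |
| Max-CSMTI | 2/3 | **3/4** | $\tau=2$ |

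The last two polynomial-time entries follow from the first by cloning.

### 1.2 Related Work

Marx and Schlotter [19] proved that Max-SMTI is W[1]-hard for the number of ties. McDermid [20] gave a factor-$\frac23$ algorithm, and Dudycz, Manurangsi, and Marcinkowski [8] showed that this factor is optimal under SSEH.

Better factors are known for restricted ties. Lam and Plaxton [16] obtain $1/(1+1/e)\approx0.731$ for one-sided ties, and Chiang and Pashkovich [5] obtain $\frac34$ for ties of length two. The closest result to ours is by Huang, Iwama, Miyazaki, and Yanagisawa [12]. They obtain $\frac45$ when ties occur on one side only and only at the ends of the lists, which is optimal under the Unique Games Conjecture (UGC). The inapproximability results just mentioned all use an unbounded number of agents with ties.

Our reductions adapt the vertex gadget of Halldórsson et al. [11], in which every vertex has its own agent with a tie. We merge these agents into one hospital. This turns the encoded independent set problem into a balanced biclique problem, to which a result of Manurangsi [18] applies.

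Our algorithm borrows several ideas. Breaking ties by priorities derived from a linear program is due to Iwama, Miyazaki, and Yanagisawa [13] and was developed in [12, 16]. Encoding priorities by parallel copies of edges follows [6, 23]. Solving instances with a small optimum exactly follows [4]. The additions here are an approximate guess of the cutoffs and a rounding that handles ties on both sides.

## 2 Preliminaries

**Preferences and stable matchings.** An instance consists of a bipartite acceptability graph $(U\cup W,E)$ without isolated agents. Each agent $v$ has a capacity $q_v\ge1$, written in unary, and a weak order $\succeq_v$ on the set $E_v$ of its edges, or equivalently on its neighbors. The indifference classes of $\succeq_v$ are the *tiers* of $v$, numbered $1,2,\dots$ from best to worst. An agent is *tied* if one of its tiers has at least two members, and *strict* otherwise. We write $\tau$ for the number of tied agents.

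For $x\in\mathbb R^E$ and $F\subseteq E$, let $x(F)=\sum_{e\in F}x_e$. A *matching* is a vector $M\in\mathbb Z_{\ge0}^E$ with $M(E_v)\le q_v$ for all $v$. Its size is $|M|=M(E)$. Agent $v$ is *full* if $M(E_v)=q_v$. It *wants* an edge $e\in E_v$ if it is not full or if $e\succ_v f$ for some $f\in E_v$ with $M_f>0$. An edge *blocks* $M$ if both endpoints want it, and $M$ is *stable* if no edge blocks it.

**Problem definitions.**

> **Maximum-Size Capacitated SMTI (Max-CSMTI)**
> **Input:** An instance $I$ as above.
> **Task:** Find a stable matching of the largest possible size $\mathrm{OPT}(I)$.

Max-HRT is the special case in which all agents of $U$, the residents, have capacity one. Max-SMTI is the special case in which all agents have capacity one. In both cases our definition is the usual weak stability.

**Cloning.** To *clone* an agent $v$, replace it by agents $v^1,\dots,v^{q_v}$ of capacity one, each with the list of $v$. A tied neighbor puts all clones in the tier of $v$. A strict neighbor replaces $v$ by $v^1\succ\dots\succ v^{q_v}$. The following fact is standard for Max-HRT.

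**Lemma 1.** *Merging the clones of $v$ maps the stable matchings of the new instance onto those of the old instance, and preserves their sizes.*

*Proof.* Suppose that $\{u,v\}$ blocks a merged matching. Before merging, $u$ wants its edges to all clones, and some clone wants its edge to $u$. Hence merging preserves stability.

Conversely, let $M$ be stable in the old instance. List the partners of $v$ with multiplicity, from best to worst, and assign the $j$-th to $v^j$. Suppose that $\{u,v^j\}$ blocks the result. Then $v^j$ is unmatched or has a partner strictly worse than $u$. So $v$ wants $\{u,v\}$ in $M$, and all clones matched to $u$ have index less than $j$. Agent $u$ does not strictly prefer $v^j$ to any of these clones. Hence $u$ is not full or has a partner strictly worse than $v$, and $\{u,v\}$ blocks $M$, a contradiction. ∎

**Fixed-parameter approximability.** A *factor-$\rho$ approximation* returns a stable matching of size at least $\rho\cdot\mathrm{OPT}(I)$. For an accuracy parameter $\varepsilon$, *FPT time* means time $f(\tau,\varepsilon)\cdot|I|^{O(1)}$ with $f$ computable. We use two known algorithms.

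**Proposition 1** ([9, 10])**.** *Consider a bipartite multigraph in which each vertex $v$ has a capacity $q_v$ and a strict order on its edges. One can find in polynomial time an edge set $S$ that respects the capacities and such that every edge $c\notin S$ is* dominated *at some endpoint $v$. This means that $S$ has $q_v$ edges at $v$, all of which $v$ prefers to $c$.*

**Proposition 2** ([1])**.** *Max-SMTI can be solved exactly in time $f(\mathrm{OPT}(I))\cdot|I|^{O(1)}$ for a computable function $f$.*

**Hardness assumptions.** We use SSEH [22] and UGC [14] only through the next proposition. A proof of UGC has been announced [21], but we keep it as an explicit assumption.

**Proposition 3.** *Let $\delta>0$.*

*(a) ([18, Lemma 9]) Assume SSEH. Given a bipartite graph with $n$ vertices on each side, it is NP-hard to distinguish whether it contains a $K_{t,t}$ with $t\ge(\frac12-\delta)n$ or contains none with $t\ge\delta n$.*

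*(b) Given an $n$-vertex graph, it is NP-hard to distinguish whether it has a $\kappa$-colorable induced subgraph on at least $(1-\delta)n$ vertices or has no independent set larger than $\delta n$. This holds unconditionally for $\kappa=4$ ([15], using [7]) and under UGC for $\kappa=2$ ([3]).*

## 3 FPT Inapproximability of Max-HRT and Max-CSMTI

Both of our reductions start from the following problem. A *$\kappa$-grouped graph* is a bipartite graph $B$ whose sides $L$ and $R$ are each partitioned into $n\ge2$ groups of size $\kappa$. Sets $A\subseteq L$ and $A'\subseteq R$ form a *free pair* if no edge joins them and each contains at most one vertex of every group. Let $\phi(B)$ be the maximum of $\min\{|A|,|A'|\}$ over all free pairs.

**Lemma 2.** *For every $\delta>0$, it is NP-hard to distinguish $\kappa$-grouped graphs with $\phi(B)\ge(\mu-\delta)n$ from those with $\phi(B)\le(\mu-\frac12+\delta)n$. This holds unconditionally for $(\kappa,\mu)=(4,1)$, under UGC for $(2,1)$, and under SSEH for $(1,\frac12)$.*

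*Proof.* For $(1,\frac12)$, take the bipartite complement of the graph in Proposition 3(a).

For the other cases, let $H$ be a graph from Proposition 3(b), applied with $\delta/\kappa$. Let $L$ and $R$ be copies of $V(H)\times\{1,\dots,\kappa\}$, with one group for each vertex of $H$. Join $(u,k)\in L$ to $(v,k')\in R$ if $u=v$ and $k\ne k'$, or if $\{u,v\}\in E(H)$ and $k=k'$.

A proper coloring of $t$ vertices of $H$, used on both sides, is a free pair with $|A|=|A'|=t$. This settles the first case of the gap.

For the second case, take any free pair and consider the vertices of $H$ that occur in both $A$ and $A'$. Each has the same color on both sides, and those of any one color are independent in $H$. There are therefore at most $\delta n$ of them, so $|A|+|A'|\le(1+\delta)n$. ∎

In the first reduction, one hospital can free a seat by releasing a resident associated with $L$, and can give that seat to a resident associated with $R$. Such an exchange enlarges the matching by one. Stability forces the exchanged residents to form a free pair.

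**Theorem 1.** *For every $\varepsilon>0$, Max-HRT is NP-hard to approximate to factor*

1. *$\frac{17}{18}+\varepsilon$;*
2. *$\frac9{10}+\varepsilon$, assuming UGC;*
3. *$\frac45+\varepsilon$, assuming SSEH.*

*This holds even if $\tau=1$, the tied agent is a hospital whose list is a single tie, and all other agents have capacity one.*

*Proof.* Let $B$ be a $\kappa$-grouped graph. Write $\Gamma(i)$ for the group of a vertex $i$ and $N_B(i)$ for its neighborhood.

**Agents.**

- For each $i\in L$, there is a resident $a_i$.
- For each $j\in R$, there are a resident $b_j$ and a hospital $y_j$.
- For each group $\Gamma$ of $L$, there is a hospital $z_\Gamma$.
- For each group $\Gamma$ of $R$, there is a resident $c_\Gamma$.
- There is one further hospital $h$, of capacity $\kappa n$. All other capacities are one.

**Agents' preference orders.** Hospital $h$ accepts all residents $a_i$ and $b_j$ and is indifferent among them. The other lists are strict. Below, $\langle Q\rangle$ lists the set $Q$ in a fixed order.

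$$
\begin{aligned}
a_i&:\ h\succ\langle\{y_j: j\in N_B(i)\}\rangle\succ z_{\Gamma(i)}, &\qquad y_j&:\ b_j\succ\langle\{a_i: i\in N_B(j)\}\rangle\succ c_{\Gamma(j)},\\
b_j&:\ h\succ y_j, & z_\Gamma&:\ \langle\{a_i:i\in\Gamma\}\rangle,\\
c_\Gamma&:\ \langle\{y_j:j\in\Gamma\}\rangle.
\end{aligned}
$$

**Claim 1.** *There is a stable matching of size $2\kappa n+\phi(B)$.*

*Proof.* Take a free pair with $|A|=|A'|=\phi(B)$.

- For $i\in A$, match $a_i$ to $z_{\Gamma(i)}$. For $i\in L\setminus A$, match $a_i$ to $h$.
- For $j\in A'$, match $b_j$ to $h$ and $c_{\Gamma(j)}$ to $y_j$. For $j\in R\setminus A'$, match $b_j$ to $y_j$.

No group is used twice, and $h$ receives exactly $\kappa n$ residents. So this is a matching of the stated size.

We check that no hospital lies in a blocking pair. Hospital $h$ is full and indifferent. Each $z_\Gamma$ is the last choice of its neighbors, all of whom are matched. For $j\notin A'$, hospital $y_j$ has its first choice. For $j\in A'$, it prefers only $b_j$ and the residents $a_i$ with $i\in N_B(j)$ to its partner. Since $N_B(j)\cap A=\emptyset$, all of these are matched to their first choice $h$. ⋄

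**Claim 2.** *Every stable matching $M$ has size at most $2\kappa n+\phi(B)$.*

*Proof.* Let $A$ consist of the $i$ for which $a_i$ is matched to $z_{\Gamma(i)}$. Let $A'$ consist of the $j$ for which $y_j$ is matched to $c_{\Gamma(j)}$. Each set meets every group at most once. An edge of $B$ between $i\in A$ and $j\in A'$ would make $\{a_i,y_j\}$ blocking. So $(A,A')$ is a free pair.

Counting hospital seats gives $|M|\le2\kappa n+|A|$. Counting residents gives $|M|\le2\kappa n+|A'|$. ⋄

Thus $\mathrm{OPT}=2\kappa n+\phi(B)$. As $\delta\to0$, the ratio between the two bounds obtained from Lemma 2 tends to

$$\frac{2\kappa+\mu-1/2}{2\kappa+\mu}.$$

This equals $\frac{17}{18}$, $\frac9{10}$, and $\frac45$ in the three cases. ∎

With capacities on both sides, the residents $b_j$ can be replaced by a single agent, which widens the gap.

**Theorem 2.** *For every $\varepsilon>0$, Max-CSMTI is NP-hard to approximate to factor*

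1. *$\frac{15}{16}+\varepsilon$;*
2. *$\frac78+\varepsilon$, assuming UGC;*
3. *$\frac34+\varepsilon$, assuming SSEH.*

*This holds even if $\tau=2$, the two tied agents are not adjacent, and all other agents have capacity one.*

*Proof.* Let $B$ be as in Lemma 2 with $\delta<\frac14$, and put $t=\lceil(\mu-\delta)n\rceil$. Start from the preceding construction and delete all $b_j$. Add to the residents' side an agent $h'$ that is indifferent among all $y_j$, and let each $y_j$ rank $h'$ first. Give both $h$ and $h'$ capacity $\kappa n-t$.

Suppose that $\phi(B)\ge t$, and take a free pair with $|A|=|A'|=t$. Match $a_i$ to $z_{\Gamma(i)}$ for $i\in A$, and $y_j$ to $c_{\Gamma(j)}$ for $j\in A'$. Match all other $a_i$ to $h$ and all other $y_j$ to $h'$. This matching has size $2\kappa n$.

It is also stable. The agents $h,h'$ are full and indifferent, and their partners have their first choices. No agent wants an edge to some $z_\Gamma$ or $c_\Gamma$. The remaining pairs $\{a_i,y_j\}$, with $i\in A$ and $j\in A'$, are not acceptable.

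Conversely, every stable matching $M$ defines a free pair as in Claim 2. Counting each side gives

$$|M|\le\kappa n+(\kappa n-t)+\phi(B).$$

If $\phi(B)\le(\mu-\frac12+\delta)n$, this is at most $(2\kappa-\frac12+2\delta)n$. As $\delta\to0$, the ratio tends to $1-\frac1{4\kappa}$, as required. ∎

Since $\tau$ is constant in both theorems, they also exclude running time $|I|^{f(\tau)}$ unless P = NP. Cloning $h$ in Theorem 1 gives a consequence for the one-to-one problem: unless P = NP, the parameter in the scheme of [4] cannot be lowered to the number of *distinct* lists with ties.

**Corollary 1.** *The three hardness statements of Theorem 1, with their respective assumptions, hold for Max-SMTI even if all tied agents have the same list, consisting of a single tie.*

## 4 FPT-Approximability of Max-HRT and Max-CSMTI

We now match the bounds obtained under SSEH. For each tied agent, the algorithm guesses approximately the worst tier that it uses in an optimal solution. It then solves a linear program and converts the solution into strict preferences over parallel copies of the edges.

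**Theorem 3.** *For every $\varepsilon>0$, Max-CSMTI can be approximated in FPT time with respect to $\tau$*

1. *to factor $\frac34-\varepsilon$;*
2. *to factor $\frac45-\varepsilon$ if all tied agents of capacity greater than one lie on the same side, and in particular for Max-HRT.*

*Proof.* The algorithm is the same in both cases. Put $\alpha=\frac43$ in Case 1 and $\alpha=\frac54$ in Case 2. In Case 2 we may assume that all tied agents in $U$ have capacity one. We prove the factor $(1-6\varepsilon)/\alpha$ for rational $\varepsilon<\frac16$, which suffices after rescaling $\varepsilon$.

First clone all strict agents. By Lemma 1 this preserves the optimum, and it leaves the set of tied agents unchanged. From now on, every strict agent has capacity one. If $\tau=0$, every stable matching is optimal, so assume $\tau\ge1$.

Compute the size $K$ of a largest matching, ignoring stability. The full agents of a stable matching $M$ cover all edges and have total capacity at most $2|M|$. Hence

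$$K/2\le\mathrm{OPT}\le K.$$

If $K\le\tau^2/\varepsilon$, clone the tied agents as well and solve the instance by Proposition 2. We may therefore assume that $\tau^2<\varepsilon K$.

**Guessing the cutoffs.** Put $\Delta=\varepsilon K/\tau$. For a tied agent $h$, let $Q_h(i)$ be the total capacity of the agents in its first $i$ tiers. Call tier $i$ a *candidate* for $h$ if $i=1$, or if

$$Q_h(i-1)\le K\quad\text{and}\quad\lfloor Q_h(i)/\Delta\rfloor>\lfloor Q_h(i-1)/\Delta\rfloor.$$

Different candidates $i\ge2$ give different integers $\lfloor Q_h(i-1)/\Delta\rfloor$ in $[0,\tau/\varepsilon]$. So $h$ has at most $\tau/\varepsilon+2$ candidates.

A *guess* $g$ chooses a candidate $g_h$ for each tied agent $h$. An edge of $h$ is *high at $h$* if it lies in a tier better than $g_h$, and *low at $h$* if it lies in a worse tier. The guess is *consistent* if no edge between tied agents is high at both ends. Let $E_g$ be the set of edges that are not low at any tied endpoint.

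**The linear program.** For a strict agent $v$ and $e\in E_v$, write $s_v(e)=\sum_{f\succ_v e}x_f$. The program $\mathrm{LP}(g)$ maximizes $x(E_g)$ over $x\in\mathbb R_{\ge0}^E$ subject to

$$
\begin{aligned}
x(E_v)&\le q_v&&\text{for every agent }v,&&(1)\\
s_u(e)+s_w(e)+x_e&\ge1&&\text{for every edge }e=\{u,w\}\text{ with }u,w\text{ strict},&&(2)\\
s_v(e)+x_e&=1&&\text{for every edge }e=\{v,h\}\text{ with }v\text{ strict and }e\text{ high at }h.&&(3)
\end{aligned}
$$

**Claim 3.** *For some consistent guess $g$, the program $\mathrm{LP}(g)$ is feasible and has value at least $\mathrm{OPT}-\varepsilon K$.*

*Proof.* Let $M^*$ be optimal. For a tied agent $h$, let $i_h$ be the worst tier that it uses if it is full, and its last tier otherwise. Then $h$ wants every edge in a tier before $i_h$. By stability, the other endpoints of these edges are full. They lie on one side, so $Q_h(i_h-1)\le|M^*|\le K$.

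Let $g_h$ be the smallest $i\ge1$ with $\lfloor Q_h(i)/\Delta\rfloor=\lfloor Q_h(i_h)/\Delta\rfloor$. Then $g_h\le i_h$, and $g_h$ is a candidate. Every edge that is high at $h$ is wanted by $h$, so $g$ is consistent.

Take $x=M^*$. A strict agent $v$ that does not want $e$ has $s_v(e)+x_e=1$. Stability therefore gives (2) and (3). The edges that are low at $h$ carry at most $Q_h(i_h)-Q_h(g_h)<\Delta$ units of $M^*$. Hence $x(E_g)\ge\mathrm{OPT}-\tau\Delta$. ⋄

The algorithm tries every consistent guess with a feasible program, rounds an optimal solution $x$ as follows, and returns the largest matching found.

**Rounding.** Let $N=\lceil1/\varepsilon\rceil$. We replace each edge by parallel *copies*. A copy has a *level* at each strict endpoint and a *score* at each tied endpoint, all in $[0,1]$.

- **Two strict endpoints**, $e=\{u,w\}$ with $u\in U$. Create copies $e^0,\dots,e^N$. Copy $e^j$ has level $s_u(e)+\frac jNx_e$ at $u$ and level $s_w(e)+(1-\frac jN)x_e$ at $w$.
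- **A strict endpoint $v$ and a tied endpoint $h$.** Create copies $e^0,\dots,e^N$. Copy $e^j$ has level $\min\{1,s_v(e)+\frac jN\}$ at $v$. Its score at $h$ is $0$ if $e$ is low at $h$, and equals its level otherwise.
- **Two tied endpoints $h,h'$.** Create $q_h+q_{h'}$ *spare* copies. Their score at an endpoint is $1$ if $e$ is high there, and $0$ otherwise. If $e\in E_g$, also create $\lfloor x_e\rfloor$ *reserved* copies, with score $1$ at both ends.

Strict agents prefer smaller levels, and tied agents prefer larger scores. Equal values are compared by the agent's original preferences over the underlying edges, and then arbitrarily. Apply Proposition 1 to obtain a set $S$ of copies. Let $M_e$ be the number of copies of $e$ in $S$.

**Claim 4.** *The matching $M$ is stable.*

*Proof.* We make two observations.

First, suppose that a strict agent $v$ wants $e$. Then $v$ is unmatched or holds a copy of an edge $f\prec_v e$, whose level is at least $s_v(f)\ge s_v(e)+x_e$. Thus a copy of $e$ with level at most $s_v(e)+x_e$ is neither in $S$ nor dominated at $v$.

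Second, suppose that a tied agent $h$ wants $e$. Let $c$ be a copy of $e$, required to have score $1$ at $h$ if $e$ is high at $h$. Then $c$ is not dominated at $h$. This is clear if $h$ is not full. Otherwise, $h$ holds a copy $c'$ of an edge $f\prec_h e$. If $e$ is high at $h$, then $c$ has score $1$. If not, then $f$ is low at $h$ and $c'$ has score $0$. Either way, $h$ prefers $c$ to $c'$.

Now suppose that $e$ blocks $M$, and choose a copy of $e$ as follows.

- If both endpoints are strict, choose $e^0$.
- If exactly one endpoint $h$ is tied, choose $e^N$ if $e$ is high at $h$, and $e^0$ otherwise. In the former case, the copy has score $1$ and, by (3), level $s_v(e)+x_e$ at the strict endpoint $v$.
- If both endpoints are tied, choose a spare copy outside $S$. One exists by the capacity constraints.

By the two observations, the chosen copy is outside $S$ and is dominated at neither endpoint. This contradicts Proposition 1. ⋄

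**Payments.** To bound $|M|$, we let the agents pay for $x$ and then charge their payments to $S$.

For a strict agent $v$, let $p_v$ be the level of its copy in $S$, or $1$ if it is unmatched. For a tied agent $h$, let $p_h$ be the smallest score among its copies in $S$ if it is full, and $0$ otherwise. These definitions give two facts.

- **(A)** A copy with level less than $p_v$ at a strict agent $v$ is neither in $S$ nor dominated at $v$.
- **(B)** A copy dominated at a tied agent $h$ has score at most $p_h$ there.

Give each agent a rate $\lambda_v\in[0,1]$. In Case 1, put $\lambda_v=\min\{1,\frac43p_v\}$ for all $v$. In Case 2, put

$$
\lambda_v=\begin{cases}
p_v&\text{if }v\in U\text{ is strict or }v\in W\text{ is tied},\\
1&\text{if }v\in W\text{ is strict},\\
0&\text{if }v\in U\text{ is tied}.
\end{cases}
$$

Let $m$ be the number of reserved copies in $S$. Obtain $x'_e$ from $x_e$ by subtracting the number of reserved copies of $e$ in $S$. Then $x'\ge0$ and $x'(E_g)=x(E_g)-m$. Moreover, $x'_e=x_e$ whenever $e$ has a strict endpoint.

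A tied agent $h$ pays $\lambda_hx'_e$ for each $e\in E_h$. A strict agent $v$ pays $x_e-\lambda_vd_{v,e}$ for each $e\in E_v$, where $d_{v,e}$ is the length of

$$[\,s_v(e),\ s_v(e)+x_e\,]\cap[\,0,p_v\,].$$

All payments are non-negative. Let $P$ be their sum.

**Claim 5.** $P\ge(1-2\varepsilon)\,x'(E_g)-\tau^2$.

*Proof.* In Case 1, set aside the edges between tied agents that have $x'_e<1$. In Case 2, set aside all edges at tied agents of $U$. In both cases, these edges have total $x'$-value at most $\tau^2$. We show that every other edge $e\in E_g$ receives at least $(1-2\varepsilon)x'_e$.

*Two strict endpoints $u\in U$ and $w\in W$.* Suppose that $d_{u,e}+d_{w,e}>(1+\frac1N)x_e$. Both lengths are at most $x_e$, so both are positive. Let $j$ be the largest integer with $\frac jNx_e<d_{u,e}$. Then $0\le j<N$ and

$$\Bigl(1-\frac jN\Bigr)x_e\le\Bigl(1+\frac1N\Bigr)x_e-d_{u,e}<d_{w,e}.$$

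So $e^j$ has level less than $p_u$ at $u$ and less than $p_w$ at $w$. By (A), this contradicts Proposition 1. Hence $e$ receives at least $2x_e-d_{u,e}-d_{w,e}\ge(1-\varepsilon)x_e$.

*A strict endpoint $v$ and a tied endpoint $h$.* If $d_{v,e}=0$, then $v$ pays $x_e$. Otherwise $e^0$ has level $s_v(e)<p_v$, while $e^N$ has level $1$. Some copy therefore has level in $[p_v-\frac1N,p_v)$. By (A), it is dominated at $h$. Since $e\in E_g$, its score equals its level, so (B) gives $p_h\ge p_v-\varepsilon$.

In Case 2 we have $v\in U$ and $h\in W$, since $e$ was not set aside. In both cases, therefore, $\lambda_h\ge\lambda_v-\frac43\varepsilon$. Thus $e$ receives at least $(1-\lambda_v+\lambda_h)x_e\ge(1-2\varepsilon)x_e$.

*Two tied endpoints.* We are in Case 1 and $x'_e\ge1$. So some reserved copy of $e$ is outside $S$ and is dominated at an endpoint $h$. By (B), $p_h=1$, and $h$ pays $x'_e$. ⋄

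**Claim 6.** $P\le\alpha\,(|M|-m)$.

*Proof.* For a strict agent $v$, the intervals $[s_v(e),s_v(e)+x_e]$ have disjoint interiors and lie in $[0,1]$ by (1). The agent pays at rate $1-\lambda_v$ below $p_v$ and at rate $1$ above $p_v$. Its total payment is thus at most

$$1-\lambda_vp_v.$$

This is zero if $v$ is unmatched. Otherwise, charge it to the copy that $v$ holds.

A tied agent $h$ that is not full has $\lambda_h=0$ and pays nothing. If $h$ is full, then by (1), $x'(E_h)$ is at most the number of its non-reserved copies in $S$. Charge $\lambda_h$ to each of these copies.

The charges cover $P$. It remains to show that each of the $|M|-m$ non-reserved copies in $S$ is charged at most $\alpha$.

*Two strict endpoints $u\in U$ and $w\in W$.* By (2), the two levels of the copy satisfy $p_u+p_w\ge1$. In Case 1, we use

$$1-p\cdot\min\{1,\tfrac43p\}\le\tfrac43(1-p)\qquad(0\le p\le1).$$

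For $p\ge\frac34$ this is immediate. For $p\le\frac34$, the right side exceeds the left by $\frac13(1-2p)^2$. So the charge is at most $\frac43(2-p_u-p_w)\le\frac43$. In Case 2, it is at most

$$(1-p_u^2)+(1-p_w)\le1+p_u(1-p_u)\le\tfrac54.$$

*A strict endpoint $v$ and a tied endpoint $h$.* In Case 2 with $h\in U$, we have $\lambda_h=0$, so the charge is at most $1$. Otherwise, note that the score of the copy is at most its level. Hence $p_h\le p_v$ and $\lambda_h\le\lambda_v$, and the charge is at most $1+\lambda_v(1-p_v)$. Since $p_v(1-p_v)\le\frac14$, this is at most $\frac43$ in Case 1 and at most $\frac54$ in Case 2.

*Two tied endpoints.* The copy is spare. Since $g$ is consistent, it has score $0$ at some endpoint $h$. Then $p_h=\lambda_h=0$, and the charge is at most $1$. ⋄

Claims 5 and 6 give $\alpha|M|\ge(1-2\varepsilon)\,x(E_g)-\tau^2$. For the guess from Claim 3, the bounds $\tau^2<\varepsilon K$ and $K\le2\,\mathrm{OPT}$ yield

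$$\alpha|M|\ge(1-2\varepsilon)(\mathrm{OPT}-\varepsilon K)-\varepsilon K\ge(1-6\varepsilon)\,\mathrm{OPT}.$$

Every matching produced is stable by Claim 4. There are at most $(\tau/\varepsilon+2)^\tau$ guesses, and each is processed in time polynomial in $|I|$ and $1/\varepsilon$. ∎

## 5 Conclusion

With capacities, having few tied agents no longer yields an approximation scheme unless P = NP. It still allows factors above $\frac23$, and under SSEH and P ≠ NP the thresholds are exactly $\frac45$ for Max-HRT and $\frac34$ for Max-CSMTI.

Two questions remain. First, can the tight lower bounds be proved without SSEH? Second, consider the many-to-many model in which each pair may be matched at most once. Theorem 2 applies to it, because no pair in that construction can be matched twice. Theorem 3 covers it only when every acceptable pair contains an agent of capacity one. We do not know whether factor $\frac34-\varepsilon$ is achievable there in general.
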